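\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}

\title{\textbf{Convex Differentiation at Infinity by Direct Separation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the multiplier rule at infinity
that Bao and Nam obtained for convex programs over unbounded feasible
sets. The proof starts from the definition of the tangent cone at infinity
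and separates two disjoint convex sets twice. It uses no projections,
error bounds, or calculus at finite points, and it shows that the rule
holds without closedness of the feasible set or lower semicontinuity of
the objective. We also prove their other three theorems directly and in
full: the formulas for the cones at infinity of a polyhedron, the relation
between the subdifferential at infinity and the domain of the Fenchel
conjugate, and the attainment criterion.
\end{abstract}

\section{Introduction}

Classical optimality conditions are stated at a minimizer, in terms of
normal cones and subdifferentials at that point; see, e.g.,
\cite{MN,R,RW}. They do not apply when every minimizing sequence escapes
to infinity. To treat this situation, Nguyen and Pham \cite{NP} defined
tangent cones, normal cones, and subgradients at infinity in the manner of
Clarke, and derived necessary optimality conditions from them. Kim,
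Nguyen, and Pham \cite{KNP} then built a parallel calculus for limiting
normals and subgradients.

Bao and Nam \cite{BN} studied the Clarke-type objects for convex sets and
functions. Their calculus leads up to the multiplier rule
\cite[Theorem~5.1]{BN},
\[
  \partial^\infty f(\infty)\cap\bigl(-N(\infty;C)\bigr)=\{0\}
  \quad\Longrightarrow\quad
  \partial(f+\delta_C)(\infty)\subset\partial f(\infty)+N(\infty;C).
\]
Among the four theorems of \cite{BN}, this one rests on the longest chain
of results, and we treat it as the main one. Its proof expresses tangent
cones at infinity through tangent cones at finite points, establishes an
error bound for the latter that is uniform in the base point, applies the
calculus at finite points, and passes to the limit. The limiting calculus
in \cite{KNP} also goes through the rules at finite points.

The present paper avoids this passage. The sets $(\Omega-x)/t$ that define
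the tangent cone at infinity are already convex, so they can be separated
directly. If the tangent intersection rule fails, a limit of unit
separating vectors violates the qualification condition. We obtain the
following.

\begin{itemize}
\item The multiplier rule (Theorem~\ref{thm:multiplier}) is a special case
of an intersection rule (Proposition~\ref{prop:intersection}) whose proof
uses only the basic separation theorem and the compactness of the unit
sphere. The closedness assumptions of \cite{BN} are dropped from both
statements. These two results can be read directly after
Section~\ref{sec:prelim}.

\item The inclusion $\partial f(\infty)\subset\cl(\dom f^*)$ of
\cite[Theorem~4.9]{BN} is proved without recession calculus, and its
equality case for sublinear functions is reduced to one application of
subadditivity (Theorem~\ref{thm:conjugate}).

\item The polyhedral formulas of \cite[Theorem~3.13]{BN} are obtained
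without tangent cones at finite points (Theorem~\ref{thm:polyhedral}). The
attainment criterion \cite[Theorem~5.2]{BN} follows from an argument of
Nguyen and Pham, which we reproduce for completeness
(Theorem~\ref{thm:attainment}).
\end{itemize}

Section~\ref{sec:prelim} contains the definitions and the textbook facts
that we use. Sets are treated in Section~\ref{sec:cones} and functions in
Section~\ref{sec:subdiff}. Section~\ref{sec:multiplier} derives the
multiplier rule and compares its proof with earlier ones, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We work in $\R^n$ with the Euclidean inner product and norm. For a
nonempty $I\subset\{1,\dots,n\}$, put $\pi_I(x):=(x_i)_{i\in I}$. The
indicator function $\delta_C$ is $0$ on $C$ and $\infty$ elsewhere. A
function $f:\R^n\to\R\cup\{\infty\}$ has domain
$\dom f:=\{x\mid f(x)<\infty\}$, epigraph
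$\epi f:=\{(x,r)\in\R^n\times\R\mid f(x)\le r\}$, and conjugate
$f^*(u):=\sup_x\{\ip{u}{x}-f(x)\}$. It is \emph{sublinear} if it is
subadditive and positively homogeneous.

We use the following standard facts. The multiplier rule needs only the
first.
\begin{enumerate}[(F1)]
\item If $P,Q\subset\R^n$ are nonempty, convex, and disjoint, there is a
unit vector $v$ with $\ip{v}{p}\le\ip{v}{q}$ for all $p\in P$ and
$q\in Q$ \cite[Theorem~11.3]{R}.
\item If $P\subset\R^n$ is nonempty and convex and $u\notin\cl P$, there
are $d\in\R^n$ and $r\in\R$ with $\ip{p}{d}\le r<\ip{u}{d}$ for all
$p\in P$ \cite[Corollary~11.4.2]{R}.
\item If $f$ is proper, lower semicontinuous, and convex, then
$\dom f^*\ne\emptyset$ and $f(x)=\sup_{c\in\dom f^*}\{\ip{c}{x}-f^*(c)\}$
for all $x$ \cite[Theorem~12.2]{R}.
\item A finite convex function on $\R^n$ is continuous
\cite[Corollary~10.1.1]{R}.
\item For a finite family $(a_j)_{j\in J}$ in $\R^n$, the function
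$\ip{v}{\cdot}$ is nonpositive on
$\{d\mid\ip{a_j}{d}\le0\text{ for all }j\in J\}$ if and only if
$v\in\sum_{j\in J}\R_+a_j$, where an empty sum is $\{0\}$ (Farkas' lemma,
\cite[Corollary~22.3.1]{R}).
\end{enumerate}

The next two definitions are \cite[Definitions~3.1 and~4.1]{BN}; see also
\cite{NP}.

\begin{definition}\label{def:cones}
Let $\Omega\subset\R^n$ be convex with $\pi_I(\Omega)$ unbounded. A
\emph{test sequence} for $\Omega$ is a sequence $(x_k,t_k)$ in
$\Omega\times(0,\infty)$ with $\|\pi_I(x_k)\|\to\infty$ and
$t_k\searrow0$. The \emph{tangent cone at infinity} $T(\infty_I;\Omega)$
consists of the vectors $w$ such that, for every test sequence, there are
\[
  w_k\in\frac{\Omega-x_k}{t_k}\quad\text{with}\quad w_k\to w.
\]
The \emph{normal cone at infinity} is
\[
  N(\infty_I;\Omega):=
  \{v\in\R^n\mid\ip{v}{w}\le0\text{ for all }w\in T(\infty_I;\Omega)\}.
\]
The subscript $I$ is omitted when $I$ contains all the coordinates.
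\end{definition}

Each set $(\Omega-x_k)/t_k$ is convex and contains $0$. Taking convex
combinations of approximating sequences, we see that
\begin{equation}\label{eq:convex}
  T(\infty_I;\Omega)\text{ is convex and contains }0.
\end{equation}
We need no other general property of this cone.

\begin{definition}\label{def:subdiff}
Let $f:\R^n\to\R\cup\{\infty\}$ be convex with $\dom f$ unbounded, and let
$I=\{1,\dots,n\}$, so that $\pi_I(x,r)=x$ on $\R^n\times\R$. The
\emph{subdifferential} and the \emph{singular subdifferential} of $f$
\emph{at infinity} are
\[
  \partial f(\infty):=\{u\mid(u,-1)\in N(\infty_I;\epi f)\},\qquad
  \partial^\infty f(\infty):=\{u\mid(u,0)\in N(\infty_I;\epi f)\}.
\]
\end{definition}

\section{Tangent and Normal Cones at Infinity}\label{sec:cones}

\subsection{Polyhedral Sets}

We first compute the two cones for a polyhedron, recovering
\cite[Theorem~3.13]{BN}.

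\begin{theorem}\label{thm:polyhedral}
Let $\Omega=\{x\in\R^n\mid\ip{a_j}{x}\le b_j,\ j=1,\dots,m\}$ with
$\pi_I(\Omega)$ unbounded. Put $F_j:=\{x\in\Omega\mid\ip{a_j}{x}=b_j\}$
and $J:=\{j\mid\pi_I(F_j)\text{ is unbounded}\}$. Then
\[
  T(\infty_I;\Omega)=\{d\mid\ip{a_j}{d}\le0\text{ for all }j\in J\},
  \qquad
  N(\infty_I;\Omega)=\sum_{j\in J}\R_+a_j.
\]
\end{theorem}

\begin{proof}
For $j\in J$, take a test sequence with $x_k\in F_j$. Then
$\ip{a_j}{\cdot}\le0$ on every $(\Omega-x_k)/t_k$, and hence on
$T(\infty_I;\Omega)$.

Conversely, let $\ip{a_j}{d}\le0$ for all $j\in J$. Let $R$ bound
$\|\pi_I(\cdot)\|$ on $\bigcup_{j\notin J}F_j$, and take $x\in\Omega$ with
$\|\pi_I(x)\|>R+\|d\|$. The constraints with $j\in J$ hold on the whole
segment $[x,x+d]$. The segment could therefore leave $\Omega$ only through
a point of some $F_j$ with $j\notin J$, which is impossible because
$\|\pi_I(\cdot)\|>R$ on it. Thus, along any test sequence,
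$d\in(\Omega-x_k)/t_k$ for all large $k$, and $d\in T(\infty_I;\Omega)$.
The second formula follows from (F5).
\end{proof}

\subsection{The Intersection Rule}

The next result is \cite[Proposition~3.19]{BN} without the assumption that
the sets are closed. Its proof contains all the work needed for the
multiplier rule.

\begin{proposition}\label{prop:intersection}
Let $\Omega_1,\Omega_2\subset\R^n$ be convex with
$\pi_I(\Omega_1\cap\Omega_2)$ unbounded. Write
$T_i:=T(\infty_I;\Omega_i)$ and $N_i:=N(\infty_I;\Omega_i)$, and assume
that
\begin{equation}\label{eq:qc}
  N_1\cap(-N_2)=\{0\}.
\end{equation}
Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $T_1\cap T_2\subset T(\infty_I;\Omega_1\cap\Omega_2)$;
\item $N(\infty_I;\Omega_1\cap\Omega_2)\subset N_1+N_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose that $w\in T_1\cap T_2$ is not in
$T(\infty_I;\Omega_1\cap\Omega_2)$. Then there is a test sequence
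$(x_k,t_k)$ for $\Omega_1\cap\Omega_2$ such that, with
\[
  A_k:=\frac{\Omega_1-x_k}{t_k},\qquad B_k:=\frac{\Omega_2-x_k}{t_k},
\]
the distance from $w$ to $A_k\cap B_k$ does not tend to $0$. After passing
to a subsequence, some open ball $U$ centered at $w$ misses every
$A_k\cap B_k$. Since $w\in T_1$, the set $A_k\cap U$ is nonempty for large
$k$, so (F1) gives unit vectors $v_k$ with
\[
  \ip{v_k}{a}\le\ip{v_k}{b}
  \qquad\text{for all }a\in A_k\cap U,\ b\in B_k.
\]
Let $v$ be a cluster point of $(v_k)$. Every point of $T_1\cap U$ is a
limit of points of $A_k\cap U$, and every point of $T_2$ is a limit of
points of $B_k$. Hence
\[
  \ip{v}{a}\le\ip{v}{b}\qquad\text{for all }a\in T_1\cap U,\ b\in T_2.
\]
Given $p\in T_1$ and $q\in T_2$, by \eqref{eq:convex} we may take
$a=(1-s)w+sp$ and $b=(1-s)w+sq$ with $s>0$ small. This gives
$\ip{v}{p}\le\ip{v}{q}$. Setting $q=0$ shows that $v\in N_1$, and setting
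$p=0$ shows that $-v\in N_2$. As $\|v\|=1$, this contradicts
\eqref{eq:qc}.

(ii) Let $z\in N(\infty_I;\Omega_1\cap\Omega_2)$. By (i), we have
$\ip{z}{\cdot}\le0$ on $T_1\cap T_2$, so the nonempty convex sets
\[
  \{(p,\alpha)\in T_1\times\R\mid\alpha<\ip{z}{p}\}
  \qquad\text{and}\qquad T_2\times\{0\}
\]
are disjoint. By (F1), there is a nonzero vector $(-v,\lambda)$ with
\[
  \lambda\alpha-\ip{v}{p}\le-\ip{v}{q}
  \qquad\text{for all }p\in T_1,\ q\in T_2,\ \alpha<\ip{z}{p}.
\]
Taking $p=q=0$ and $\alpha=-1$ gives $\lambda\ge0$. Letting
$\alpha\nearrow\ip{z}{p}$, and then setting $q=0$ or $p=0$, gives
$\lambda z-v\in N_1$ and $v\in N_2$. If $\lambda=0$, then \eqref{eq:qc}
forces $v=0$ as well, which is excluded. Therefore $\lambda>0$, and
$z=(\lambda z-v)/\lambda+v/\lambda\in N_1+N_2$.
\end{proof}

\begin{remark}\label{rem:credit}
Part (i) reflects the known stability of intersections under limits of
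convex sets that cannot be separated; see McLinden and Bergstrom \cite{MB}
and \cite[Theorem~4.32]{RW}. The proof above does not use those results.
Taking a limit of unit separating vectors is a standard device, which
appears for another purpose in \cite[Proposition~3.6(iv)]{BN}. The
separation in (ii) is the classical argument for the Moreau--Rockafellar
sum rule; compare \cite[Theorem~23.8]{R}. Proving the tangent inclusion
before the normal one follows \cite{BN}.
\end{remark}

\section{The Subdifferential at Infinity}\label{sec:subdiff}

From now on $I=\{1,\dots,n\}$, as in Definition~\ref{def:subdiff}. In this
section we prove \cite[Theorem~4.9]{BN}. Constant sequences in
Definition~\ref{def:cones} show that
\begin{equation}\label{eq:shift}
  f(x+td)\le f(x)+tr\ \text{ for all }x\in\R^n,\ t>0
  \quad\Longrightarrow\quad(d,r)\in T(\infty_I;\epi f).
\end{equation}

\begin{theorem}\label{thm:conjugate}
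Suppose that $f:\R^n\to\R\cup\{\infty\}$ is convex and lower
semicontinuous and has unbounded domain. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\partial f(\infty)\subset\cl(\dom f^*)$;
\item if $f$ is finite and sublinear, then $T(\infty_I;\epi f)=\epi f$,
the set $\dom f^*$ is closed, and
$\partial f(\infty)=\partial f(0)=\dom f^*$, where $\partial f(0)$ is the
usual convex subdifferential.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $u\notin\cl(\dom f^*)$. By (F2), there is $(d,r)$ with
$\ip{c}{d}\le r<\ip{u}{d}$ for all $c\in\dom f^*$. The formula in (F3)
then gives $f(x+td)\le f(x)+tr$ for all $x$ and all $t>0$. So
$(d,r)\in T(\infty_I;\epi f)$ by \eqref{eq:shift}, and $\ip{u}{d}-r>0$
shows that $u\notin\partial f(\infty)$.

(ii) Sublinearity and \eqref{eq:shift} give
$\epi f\subset T(\infty_I;\epi f)$. Conversely, let
$(d,r)\in T(\infty_I;\epi f)$. Choose $t_k\searrow0$ and points $x_k$ with
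$\|x_k\|\to\infty$ on a ray from the origin that contains $d$. Since
$((x_k,f(x_k)),t_k)$ is a test sequence for $\epi f$, there are
$(d_k,r_k)\to(d,r)$ with $f(x_k+t_kd_k)\le f(x_k)+t_kr_k$. As $f$ is
additive on the ray and subadditive everywhere,
\[
  t_kf(d)=f(x_k+t_kd)-f(x_k)
  \le f(x_k+t_kd_k)+t_kf(d-d_k)-f(x_k)
  \le t_k\bigl(r_k+f(d-d_k)\bigr).
\]
Dividing by $t_k$ and using (F4), we get $f(d)\le r$. Thus
$T(\infty_I;\epi f)=\epi f$, and so
\[
  \partial f(\infty)
  =\{u\mid\ip{u}{d}\le f(d)\text{ for all }d\in\R^n\}=\partial f(0).
\]
This set is closed. By positive homogeneity, $f^*$ is $0$ on it and
$\infty$ off it, so it equals $\dom f^*$.
\end{proof}

\begin{remark}
Testing along a ray is also the starting point in \cite{BN}. There it is
combined with the representation of $f$ as a support function, a
maximizing subgradient, tangent cones to a supporting half-space, and a
separate case for $d=0$. The displayed chain of inequalities replaces
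these steps.
\end{remark}

\section{The Multiplier Rule for Convex Programs}\label{sec:multiplier}

Throughout this section, $f:\R^n\to\R\cup\{\infty\}$ is a convex function
and $C\subset\R^n$ is a convex set such that $C\cap\dom f$ is unbounded.

\subsection{The Multiplier Rule and Attainment}

We now obtain \cite[Theorem~5.1]{BN}, which is stated there for lower
semicontinuous $f$ and closed $C$. Reducing a rule for functions to an
intersection rule for sets is the usual geometric method of convex
calculus; see \cite{MN}.

\begin{theorem}\label{thm:multiplier}
If $\partial^\infty f(\infty)\cap\bigl(-N(\infty;C)\bigr)=\{0\}$, then
\[
  \partial(f+\delta_C)(\infty)\subset\partial f(\infty)+N(\infty;C).
\]
In particular, $0\in\partial(f+\delta_C)(\infty)$ then implies that
$u+v=0$ for some $u\in\partial f(\infty)$ and $v\in N(\infty;C)$.
\end{theorem}

\begin{proof}
The sets $\Omega_1:=\epi f$ and $\Omega_2:=C\times\R$ have intersection
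$\epi(f+\delta_C)$, whose image under $\pi_I$ is the unbounded set
$C\cap\dom f$. Since $(\Omega_2-(x,r))/t=((C-x)/t)\times\R$, we have
\[
  T(\infty_I;\Omega_2)=T(\infty;C)\times\R,\qquad
  N(\infty_I;\Omega_2)=N(\infty;C)\times\{0\}.
\]
The hypothesis is therefore exactly \eqref{eq:qc}. For
$z\in\partial(f+\delta_C)(\infty)$,
Proposition~\ref{prop:intersection}(ii) gives $v\in N(\infty;C)$ with
$(z,-1)-(v,0)\in N(\infty_I;\epi f)$, that is,
$z-v\in\partial f(\infty)$.
\end{proof}

The remaining theorem, \cite[Theorem~5.2]{BN}, is proved there with
proximal points. It also follows from the Fermat rule at infinity of
Nguyen and Pham \cite[Proposition~4.4]{NP}, and the argument below is
theirs.

\begin{theorem}\label{thm:attainment}
Assume that $f$ is lower semicontinuous, $C$ is closed, and
$m:=\inf_Cf>-\infty$. If $0\notin\partial(f+\delta_C)(\infty)$, then the
infimum is attained.
\end{theorem}

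\begin{proof}
Put $h:=f+\delta_C$ and choose $x_k$ with $h(x_k)\le m+k^{-2}$. By lower
semicontinuity, any cluster point of $(x_k)$ is a minimizer. If there is
none, then $\|x_k\|\to\infty$, and $((x_k,m+k^{-2}),1/k)$ is a test
sequence for $\epi h$. Each $(d,r)\in T(\infty_I;\epi h)$ is then a limit
of pairs $(d_k,r_k)$ with
\[
  m\le h(x_k+d_k/k)\le m+k^{-2}+r_k/k.
\]
Hence $r_k\ge-1/k$, and so $r\ge0$. This means that
$0\in\partial h(\infty)$, contrary to the hypothesis.
\end{proof}

\subsection{Comparison with Earlier Proofs}

In \cite{BN}, the multiplier rule is deduced from a sum rule
(Proposition~4.18 there), which uses a lifting to $\R^{n+2}$, a rule for
linear images (Proposition~3.23), and the intersection rule. The proof of
the intersection rule in turn uses:
\begin{itemize}
\item the description of $T(\infty_I;\Omega)$ as an inner limit of tangent
cones at finite points, proved by metric projection (Proposition~3.2);
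\item a uniform error bound for pairs of tangent cones (Lemma~3.18), based
on the Moreau decomposition (Lemma~2.2) and on the closedness of the
normal cone mapping at infinity (Proposition~3.6);
\item the tangent intersection rule at finite points;
\item polarity rules and a closedness criterion for sums of cones
(Lemmas~2.1 and~2.3).
\end{itemize}
The first separation in Proposition~\ref{prop:intersection} replaces the
first three items, and the second separation replaces the fourth. The
choice $\Omega_2=C\times\R$ removes the lifting and the rule for linear
images.

One could instead start from the intersection rule for limiting normals at
infinity in \cite{KNP}. That rule is derived from its counterpart at
finite points. To transfer it to the present setting, one must also
identify $N(\infty_I;\Omega)$ with the closed convex hull of the limiting
cone and show that $N_1+N_2$ is closed. None of these steps is needed
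above.

\section{Conclusion}\label{sec:conclusion}

All four theorems of \cite{BN} follow from the definitions and the facts
(F1)--(F5), with no use of tangent or normal cones at finite points. The
multiplier rule needs only (F1) and holds without closedness assumptions.
The sum and maximum rules of \cite{BN} are derived there from the
intersection rule, so Proposition~\ref{prop:intersection} shortens their
proofs as well. An extension to infinite dimensions would require
hypotheses that guarantee separation and keep the limit of the separating
vectors nonzero.

\end{document}
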